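\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,indentfirst}
\usepackage[margin=0.85in]{geometry}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ch}{\operatorname{ch}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newenvironment{stm}[1]{\par\medskip\textbf{#1}: \itshape}{\par\medskip}

\title{On the Number of Solutions in Phase Retrieval\\ with Background Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract}: Novikov and Xu showed that two objects can have the same Fourier hologram when the reference is too close to them. We ask how many objects can. Our answers are in terms of an affine invariant $\kappa$ of the two convex supports, which equals distance over diameter for balls. In the continuous case, in every dimension, the maximal number of solutions is one if and only if $\kappa\ge1$, and two if and only if $1/2\le\kappa<1$. It is finite for $\kappa>1/3$, and it exceeds $\exp(c\kappa^{-2}/\log\kappa^{-1})$ for small $\kappa$. If the object and the reference are piecewise constant on polytopes, then any positive gap leaves only finitely many solutions in $L^2$. For pixel images, all these solutions come from finite difference operators on a refined lattice. This is a converse to the construction of Novikov and Xu.

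\medskip
\noindent\textbf{Keywords}: phase retrieval, Fourier holography, entire functions, finite difference operators, equal power sums\\
\textbf{AMS subject classification}: 42A38, 30D15, 35R30, 39A70

\section{Introduction}

Let $X=\R^d$ (the continuous case) or $X=\Z^d$ (the discrete case), $d\ge1$. The Fourier transform of a compactly supported $w\in L^2(X)$ is, respectively,
\begin{equation}
\hat w(p)=\frac1{(2\pi)^d}\int_{\R^d}e^{ipx}w(x)\,dx,\qquad
\hat w(p)=\frac1{(2\pi)^d}\sum_{x\in\Z^d}e^{ipx}w(x),\qquad p\in\R^d .
\end{equation}
Fix open bounded convex domains $D,D_0\subset\R^d$ with $\dist(D,D_0)>0$, both meeting $X$. A \emph{reference} is a non-zero $w_0\in L^2(X)$ with $\supp w_0\subset D_0$. Fourier holography leads to the following problem.

\begin{stm}{Problem 1}
Given a reference $w_0$ and an intensity $I$, find $w\in L^2(X)$ with $\supp w\subset D$ and $|\widehat{w+w_0}|^2=I$.
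\end{stm}

The solution is unique under the classical separation condition $(D_0-D)\cap(D-D)=\emptyset$, in particular when $\dist(D,D_0)>\diam(D)$. For results of this type, see \cite{CF}, \cite{HNS}, \cite{NS} and the survey \cite{GKR}. For discrete signals with some known samples, see \cite{BP}. Novikov and Xu \cite{NX2} recently constructed pairs of solutions with $\dist(D,D_0)<\diam(D)$. They used finite difference operators in place of the differential operators of their earlier work \cite{NX1}.

These examples do not show how badly uniqueness can fail. Without a reference, the failure is severe: for $X=\R$, any set of non-real zeros of $\hat w$ can be reflected in the real axis, which typically gives a continuum of solutions \cite{Wa}, \cite{GKR}. This suggests the following question, which we have not found in the literature.

\begin{stm}{Problem 2}
How many solutions can Problem 1 have? Are there ambiguities other than those produced by finite difference operators?
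\end{stm}

For every pair $D,D_0$, we find exactly when a second solution, and when a third one, becomes possible in the continuous case. We also give a uniform upper bound for moderate gaps and a superexponential lower bound for small gaps; see Theorems 1, 2 and Corollary 1. Theorem 3 shows that an arbitrarily small gap already makes the set of solutions finite, unless the complex zeros of $I$ are exponentially degenerate. Such degeneracy never occurs for step functions on polytopes. Theorem 4 shows that, for pixel images, there are no ambiguities besides the finite difference ones.

We do not prove finiteness for completely arbitrary data and small gaps; see Remark 3.

Several ideas are borrowed. The double counting in Theorem 1 is that of Plotkin \cite{Pl}, and the resulting bound parallels the theorem of Cilleruelo and C\'ordoba \cite{CC} on lattice points on short arcs. Theorem 2 uses zero flips that preserve an end value of a signal (cf.\ \cite{BP}) and the pigeonhole argument for the Prouhet--Tarry--Escott problem \cite[Chapter XXI]{HW}. Theorems 3 and 4 are modelled on the theorem of Szeg\H o \cite{Sz}, by which a finitely valued sequence with a spectral gap is periodic. The factorization at the end of the proof of Theorem 4 is standard \cite{Ha}.

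Section 2 collects notation and classical facts. Section 3 contains the statements, and Section 4 the proofs.

\section{Preliminaries}

Let $N_X(D,D_0)$ be the supremum, over all $w_0$ and $I$, of the number of solutions of Problem 1. Put
\begin{equation}\label{kappa}
\kappa=\kappa(D,D_0)=\inf\{t>0:\ D_0\cap(D+t(D-D))\neq\emptyset\}.
\end{equation}
This is the distance between $D$ and $D_0$ in the norm with unit ball $D-D$. One has $\kappa\ge\dist(D,D_0)/\diam(D)$, with equality when $D$ is a ball. The classical separation condition reads $\kappa\ge1$.

As in \cite{NX2}, a finite difference operator and its adjoint are
\begin{equation}\label{L}
L\psi(x)=\sum_{y\in T}a_y\psi(x+y),\qquad L^*\psi(x)=\sum_{y\in T}\overline{a_y}\,\psi(x-y),\qquad \#T<\infty .
\end{equation}

For an entire function $F$, let $F^*(z)=\overline{F(\bar z)}$. If $F\not\equiv0$ is entire on $\C$, let $m_F(z)\ge0$ be its order of vanishing at $z$, and let $c_F(z)$ be its first non-zero Taylor coefficient at $z$. We call $F$ \emph{non-degenerate} if, for every $\eta>0$,
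\begin{equation}\label{nd}
\sum\big\{m_F(z):\ |z|\le t,\ z\notin\R,\ |c_F(z)|\le e^{-\eta|z|}\big\}=o(t),\qquad t\to\infty .
\end{equation}
Non-zero constant factors do not affect this property. For $\theta\in\R^d$, we denote by $I_\theta$ the entire extension of $z\mapsto I(z\theta)$, $z\in\R$.

For compactly supported $f,g,h\in L^2(\R)$, the letters $F,G,H$ denote their transforms, $F(z)=\int e^{izs}f(s)\,ds$. We put $\tilde f(s)=\overline{f(-s)}$. We write $\ch$ for the convex hull and $\lambda$ for Lebesgue measure on the real axis in $\C$. We use three classical facts.

(A) \emph{The Titchmarsh--Lions theorem} \cite[Theorem 4.3.3]{Ho}. For compactly supported distributions on $\R^d$, one has $\ch\supp(\mu*\nu)=\ch\supp\mu+\ch\supp\nu$.

(B) \emph{The Cartwright--Levinson theorem} \cite[Lecture 17]{Le}. If $f\in L^2(\R)$ and $\ch\supp f$ has length $\ell\in(0,\infty)$, then, as $t\to\infty$,
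\begin{equation}
\frac1t\sum_z m_F(z)\,\delta_{z/t}\to\frac{\ell}{2\pi}\lambda\ \text{ vaguely on }\C,\qquad
\frac1t\sum_{|z|\le t}m_F(z)\to\frac\ell\pi .
\end{equation}

(C) \emph{Compactness and Hartogs' lemma} \cite[Theorem 4.1.9]{Ho}. Let $u_n$ be subharmonic on $\C$ and locally uniformly bounded above. Suppose that $\max_Ku_n\ge-c$ for a compact set $K$ and all $n$. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $u$ with $\max_Ku\ge-c$.

\section{The main results}

We begin with an upper bound that holds for all data.

\begin{stm}{Theorem 1}
Let $X=\R^d$ or $\Z^d$. If Problem 1 has $k\ge2$ distinct solutions, then
\begin{equation}\label{th1}
\kappa<\frac{j}{3j-2},\qquad\text{where } j=\lceil k/2\rceil .
\end{equation}
In particular, $N_X(D,D_0)<4\kappa/(3\kappa-1)$ whenever $\kappa>1/3$.
\end{stm}

See Section 4.2 for the proof. The next result goes in the opposite direction.

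\begin{stm}{Theorem 2}
(i) If $\kappa<1/n$ for an integer $n\ge1$, then
\begin{equation}
N_{\R^d}(D,D_0)\ge\binom{n+1}{\lfloor (n+1)/2\rfloor}.
\end{equation}

(ii) There is an absolute constant $\kappa_0>0$ such that, if $\kappa<\kappa_0$, then
\begin{equation}
\log N_{\R^d}(D,D_0)\ge\frac{1}{40\,\kappa^2\log(1/\kappa)} .
\end{equation}

Both bounds also hold for $N_{\Z^d}(sD,sD_0)$ for all sufficiently large $s$.
\end{stm}

See Section 4.3 for the proof. The case $n=1$ amounts to a suitable placement of the examples of \cite{NX2}. The right-hand side of (\ref{th1}) equals $1$, $1/2$, $3/7$ for $k=2,3,5$. Hence the two theorems give the following.

\begin{stm}{Corollary 1}
For every $d\ge1$ and every pair $D,D_0$,
\begin{equation}
N_{\R^d}(D,D_0)=1\iff\kappa\ge1,\qquad N_{\R^d}(D,D_0)=2\iff\tfrac12\le\kappa<1 .
\end{equation}
If $3/7\le\kappa<1/2$, then $N_{\R^d}(D,D_0)$ is $3$ or $4$.
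\end{stm}

\begin{stm}{Example 1}
Let $\psi\ne0$ be supported in a small ball, and let $y\ne0$. For $\omega^3=1$, put
\begin{equation}
w_0(x)=4\psi(x),\qquad w_\omega(x)=-6\omega\,\psi(x-y)-3\omega^2\psi(x-2y)-2\psi(x-3y).
\end{equation}
The three objects $w_\omega$ give the same intensity $(65-16\cos 3py)\,|\hat\psi(p)|^2$. As the ball shrinks, $\kappa$ can be taken arbitrarily close to $1/2$.
\end{stm}

The counting argument behind Theorem 1 gives nothing for $\kappa<1/3$. The next two theorems rest on a different argument and hold for every positive gap.

\begin{stm}{Theorem 3}
Let $X=\R^d$, and let $w$ be a solution of Problem 1.

(i) If $I_\theta$ is non-degenerate for almost every $\theta\in\R^d$, then Problem 1 has finitely many solutions.

(ii) The assumption of (i) holds if $w+w_0$ is a finite linear combination of indicator functions of polytopes. It also holds if $w+w_0$ is a finite linear combination of indicator functions of balls of one radius.
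\end{stm}

See Sections 4.4 and 4.5 for the proof. In (ii), only one solution is assumed to have a special form; the others are arbitrary $L^2$ functions supported in $D$. Combinations of equal balls are the class used in Example 1 of \cite{NX2}.

\begin{stm}{Theorem 4}
Let $X=\R^d$, and let $\chi$ be the indicator function of a cube $[-b,b]^d$, $b>0$. Suppose that Problem 1 has a solution $w$ such that
\begin{equation}
w(x)+w_0(x)=\sum_{y\in\Z^d}v(y)\chi(x-y),\qquad \#\supp v<\infty .
\end{equation}
Then there is an integer $M\ge1$ such that, for every solution $w'$, the function $w'+w_0$ is a finite linear combination of the functions $\chi(\cdot-y)$, $y\in M^{-1}\Z^d$. Moreover,
\begin{equation}\label{th4}
w+w_0=L\psi,\qquad w'+w_0=e^{i\alpha}(L^*\psi)(\cdot-y_0)
\end{equation}
for some operator (\ref{L}) with $T\subset M^{-1}\Z^d$, some compactly supported $\psi\in L^2(\R^d)$, $\alpha\in\R$ and $y_0\in M^{-1}\Z^d$.
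\end{stm}

See Section 4.6 for the proof. The refinement of the lattice cannot be avoided, as the next example shows.

\begin{stm}{Example 2}
Let $d=1$, $b=1/8$, $D_0=(-1/6,1/6)$, $D=(1/4,3)$, $w_0=4\chi$. The sequences $(4,0,-17,0,4)$ and $(4,-12,1,12,4)$ have the same autocorrelation. Taken as coefficients of the translates of $\chi$ by $0,\frac12,1,\frac32,2$, they give two solutions. Only the first uses integer translates alone.
\end{stm}

\textit{Remark 1}: Remark 7 of \cite{NX2} observes that the examples there flip infinitely many zeros. By (\ref{dens}) below, this is necessary: for $X=\R$, any two solutions of Problem 1 differ by flipping a set of zeros of positive lower density.

\medskip
\textit{Remark 2}: Identifying the functions $w+w_0$ up to translation, phase factor and conjugate reflection changes the number of solutions by a factor of at most two. This is checked at the end of Section 4.1.

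\medskip
\textit{Remark 3}: We leave open whether $N_{\R^d}(D,D_0)<\infty$ for $\kappa\le1/3$, and whether the assumption in Theorem 3(i) can be dropped. By Lemma 3 below, finiteness of $N_\R(D,D_0)$ for all $\kappa$ would imply that a squarefree complex polynomial of degree $n$ has $O_\varepsilon(1)$ monic divisors with prescribed degree and prescribed top $\varepsilon n$ coefficients. This is a polynomial form of Ruzsa's conjecture on divisors in short intervals. The conjecture for integers was derived only recently \cite{Rad}, from an announced proof of a case of Vojta's conjecture. We do not use that work.

\section{Proofs of Theorems 1 - 4}

\subsection{Reduction to one dimension}

Let $0<r<a$. We call a subset of $L^2(\R)$ an \emph{$(a,r)$-family with intensity $A$} if all its members $f,g$ satisfy
\begin{equation}\label{fam}
\ch\supp f=[-a,a],\qquad FF^*=A,\qquad \supp(g-f)\subset[-a+r,a-r].
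\end{equation}

For $\theta\ne0$, the \emph{projection} of a compactly supported $u\in L^2(\R^d)$ is the push-forward of $u\,dx$ under $x\mapsto\theta x$. It belongs to $L^2(\R)$, and its transform is $(2\pi)^d\hat u(z\theta)$.

\begin{stm}{Lemma 1}
Let $w_1,w_2,\dots$ be at least two, and at most countably many, distinct solutions of Problem 1 on $\R^d$. Then, for all $\theta$ in a set of positive measure, the projections of $w_j+w_0$ are distinct and, after a common translation, form an $(a,r)$-family with intensity $(2\pi)^{2d}I_\theta$, where
\begin{equation}\label{ra}
r>\kappa(2a-r).
\end{equation}
\end{stm}

\textit{Proof.} Since $D-D$ is open, the open convex sets $D_0$ and $D+\kappa(D-D)$ are disjoint. So they are separated by a hyperplane. Put $\alpha=\inf_D\theta x$ and $\beta=\sup_D\theta x$. As $\supp w_0$ is a compact subset of $D_0$, the open set
\begin{equation}
\Theta=\Big\{\theta\in\R^d:\ \max_{x\in\supp w_0}\theta x<\alpha-\kappa(\beta-\alpha)\Big\}
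\end{equation}
is non-empty. For almost every $\theta\in\Theta$, none of the non-zero real analytic functions $\hat w_0$ and $\hat w_i-\hat w_j$, $i\neq j$, vanishes at $\theta$. Fix such a $\theta$. Then the projections $f_j$ of $w_j+w_0$ are distinct, and the projection of $w_0$ is non-zero.

Let $s_0$ be the least point of the support of the latter, and put $r=\alpha-s_0>\kappa(\beta-\alpha)$. All $f_j$ have $\min\supp f_j=s_0$ and the same autocorrelation $f_j*\tilde f_j$. By (A), $\ch\supp f_j=[s_0,s_0+2a]$ with $a$ independent of $j$. Since $s_0+2a\le\beta$, we have $2a-r\le\beta-\alpha$, and (\ref{ra}) follows.

Translate so that $s_0=-a$. Let $f\ne g$ be two of the $f_j$, and let $h=g-f$. Then $\min\supp h\ge-a+r$. The equality $g*\tilde g=f*\tilde f$ can be written as $g*\tilde h=-h*\tilde f$. Comparing the left ends of the supports by (A), we get
\[
-a-\max\supp h=\min\supp h-a .
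\]
Hence $\max\supp h\le a-r$. Finally, $r<a$ because $h\neq0$. \hfill$\square$

\medskip
We now check Remark 2. For $\theta\in\Theta$, the minimum of $\theta x$ on $\supp(w+w_0)$ is the same for all solutions $w$. Therefore $w'+w_0=c\,(w+w_0)(\cdot-y)$ forces $y=0$, and then $c=1$. So each equivalence class contains at most two solutions.

\subsection{Proof of Theorem 1}

Let $f,g$ belong to an $(a,r)$-family, and let $H=G-F$. By (\ref{fam}),
\begin{equation}\label{mult}
m_F(z)+m_F(\bar z)=m_A(z),\qquad z\in\C .
\end{equation}
Define
\[
n(F,G;t)=\sum_{|z|\le t}|m_F(z)-m_G(z)| .
\]
If $f\ne g$, then $2m_H\ge2\min(m_F,m_G)=m_F+m_G-|m_F-m_G|$. Summing over $|z|\le t$ and applying (B) to $F$, $G$ and $H$, we obtain
\begin{equation}\label{dens}
\liminf_{t\to\infty}\frac{n(F,G;t)}{t}\ge\frac{4a}{\pi}-\frac{4(a-r)}{\pi}=\frac{4r}{\pi}.
\end{equation}

Let $X=\R^d$, and let $f_1,\dots,f_k$ be the family given by Lemma 1. Any $k$ numbers $x_i\in[0,m]$ satisfy
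\[
\sum_{i<l}|x_i-x_l|\le\lfloor k^2/4\rfloor\, m,
\]
since each point of $[0,m]$ separates at most $\lfloor k^2/4\rfloor$ pairs. We apply this with $x_i=m_{F_i}(z)$, $m=m_A(z)$, and sum over $|z|\le t$. The function $A$ is the transform of $f_1*\tilde f_1$, so it has $(4a/\pi+o(1))t$ zeros in this disc. With (\ref{dens}), this gives
\[
\binom k2 r\le\Big\lfloor\frac{k^2}{4}\Big\rfloor a,\qquad\text{that is,}\qquad \frac ra\le\frac{j}{2j-1}.
\]
By (\ref{ra}), $\kappa<r/(2a-r)\le j/(3j-2)$. For $\kappa>1/3$, it follows that $k\le2j<4\kappa/(3\kappa-1)$.

For $X=\Z^d$, replace each function $v$ on $\Z^d$ by $\sum_yv(y)\psi(\cdot-y)$, where $\psi$ is the indicator function of a small ball about $0$. The domains are open and contain finitely many lattice points, so the supports stay in $D$ and $D_0$. All intensities are multiplied by the same factor. We obtain $k$ distinct solutions of a continuous problem, which completes the proof.

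\subsection{Proof of Theorem 2}

\begin{stm}{Lemma 2}
Let $m,l\ge1$. Let $P_1,\dots,P_k$ be distinct polynomials of degree at most $m+l$, with the same modulus on $|z|=1$, and with $P_j(z)=1+O(z^m)$ at $0$. If $\kappa<m/l$, then $N_{\R^d}(D,D_0)\ge k$, and $N_{\Z^d}(sD,sD_0)\ge k$ for all large $s$.
\end{stm}

\textit{Proof.} Put $t=m/l$. By (\ref{kappa}), there are $x_0\in D_0$ and $x,x',x''\in D$ with $x_0=x+t(x'-x'')$. Put
\[
x_1=\frac{x+tx'}{1+t}\in D,\qquad y=\frac{x''-x_1}{l}.
\]
Then $x_0+my=x_1$ and $x_0+(m+l)y=x''$. Hence $y\ne0$, and $x_0+\nu y\in D$ for $m\le \nu\le m+l$.

Let $w_0\ne0$ be supported in a small ball about $x_0$, and let $\tau\psi=\psi(\cdot-y)$. The functions $w_j=P_j(\tau)w_0-w_0$ are supported in $D$, and
\[
\widehat{w_j+w_0}(p)=P_j(e^{ipy})\,\hat w_0(p).
\]
So they are $k$ distinct solutions for one intensity. In the discrete case, replace $x_0$ and $y$ by lattice points nearest to $sx_0$ and $sy$, and let $w_0$ be supported at one point. \hfill$\square$

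\medskip
To prove (i), take distinct numbers $\omega_1,\dots,\omega_{n+1}$ of modulus one. For $S\subset\{1,\dots,n+1\}$ with $\#S=\lfloor(n+1)/2\rfloor$, put
\[
P_S(z)=\prod_{j\in S}(1-2\omega_jz)\prod_{j\notin S}(1-\omega_jz/2).
\]
These polynomials have different zero sets. They have the same modulus on $|z|=1$, because $|1-2\zeta|=2|1-\zeta/2|$ for $|\zeta|=1$. Lemma 2 with $m=1$, $l=n$ gives (i).

\begin{stm}{Lemma 3}
Let $Z\subset\C$ consist of $n$ points. Suppose that $k$ distinct subsets $S\subset Z$ have the same power sums $\sum_{\zeta\in S}\zeta^\nu$ for $\nu=0,\dots,m-1$. If $\kappa<m/(2n)$, then the conclusions of Lemma 2 hold.
\end{stm}

\textit{Proof.} Put
\[
Q_S(z)=\prod_{\zeta\in S}(1-\zeta z+2z^2)\prod_{\zeta\in Z\setminus S}(2-\bar\zeta z+z^2).
\]
On $|z|=1$, the two quadratic factors attached to $\zeta$ have equal moduli. So $|Q_S|$ does not depend on $S$ there.

The first product equals $\sum_\nu(-z)^\nu e_\nu(S)(1+2z^2)^{\#S-\nu}$, where $e_\nu$ are the elementary symmetric functions. By Newton's identities, it is the same modulo $z^m$ for all our sets $S$. So is the second product, since the complements also have equal power sums. Hence the functions $1/Q_S$ have a common Taylor polynomial $C$ of degree less than $m$ at $0$. The polynomials $P_S=CQ_S$ satisfy $P_S=1+O(z^m)$ and $\deg P_S\le m+2n$.

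It remains to see that they are distinct. Let $R(u)=\prod_{\zeta\in S}(u-\zeta)/\prod_{\zeta\in S'}(u-\zeta)$. If $Q_S=Q_{S'}$, then
\[
R(2z+1/z)=R^*(z+2/z).
\]
This rational function of $z$ is invariant under $z\mapsto1/(2z)$ and $z\mapsto2/z$, hence under $z\mapsto4z$. It is therefore constant, and $S=S'$. Now Lemma 2 applies with $l=2n$. \hfill$\square$

\medskip
To prove (ii), let $q$ be the largest integer less than $1/(2\kappa)$, and put
\[
m=\Big\lfloor\frac{q\log2}{2\log(eq)}\Big\rfloor,\qquad n=qm,\qquad Z=\{0,1,\dots,n-1\}.
\]
The power sums of $S\subset Z$ of orders less than $m$ are determined by the integers
\[
\sum_{j\in S}\binom j\nu\in\Big[0,\binom n{\nu+1}\Big],\qquad 0\le \nu<m .
\]
Each of them takes at most $\sum_{i\le m}\binom ni\le(eq)^m$ values. Hence some $k\ge2^{qm}(eq)^{-m^2}$ subsets have the same power sums. As $\kappa\to0$,
\[
\log k\ge(1-o(1))\frac{(q\log2)^2}{4\log q}=\Big(\frac{(\log2)^2}{16}-o(1)\Big)\frac1{\kappa^2\log(1/\kappa)} .
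\]
Since $(\log2)^2/16>1/40$ and $\kappa<m/(2n)$, Lemma 3 gives (ii).

\subsection{Proof of Theorem 3(i)}

By Lemma 1, it suffices to show that an $(a,r)$-family with non-degenerate intensity $A$ is finite. Fix such a family. We show that if two transforms share almost all their zeros in a large disc, then they share almost all their zeros in a larger disc.

All members of the family have the same $L^2$ norm. So there is a constant $C$ such that, for all members $f,g$ and $H=G-F$,
\begin{equation}\label{growth}
|F(z)|\le Ce^{a|\im z|},\qquad |H(z)|\le Ce^{(a-r)|\im z|}.
\end{equation}

\begin{stm}{Lemma 4}
There are $c\in(0,1)$, $\varepsilon\in(0,4r/\pi)$ and $t_0>0$ with the following property. If $f,g$ belong to the family, $t\ge t_0$ and $n(F,G;t)\le\varepsilon t$, then
\begin{equation}\label{small}
|H(z)|\le e^{-ct}\qquad\text{whenever }\dist(z,[-t,t])\le ct .
\end{equation}
\end{stm}

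\textit{Proof.} We first choose $c$. Let $\Omega=\C\setminus\{x\in\R:|x|\ge1\}$, and put
\[
k(\zeta)=\re\sqrt{1-\zeta^2}\ge0,\qquad \varphi(\zeta)=a|\im\zeta|-r\,k(\zeta).
\]
The function $k$ is continuous on $\C$, harmonic in $\Omega$ and zero on $\C\setminus\Omega$. Also, $k\le1+|\im\zeta|$, because
\[
2k^2=|1-\zeta^2|+\re(1-\zeta^2)\le2+2(\im\zeta)^2 .
\]

For $0<s<1$, let $\varphi_s(\zeta)$ be the mean of $\varphi$ over the disc of radius $s$ about $\zeta$. If $x\in[0,1]$, the disc of radius $s$ about $x$ contains the open disc of radius $s/2$ about $x-s/2$. The latter lies in $\Omega$, and the mean of $k$ over it is $k(x-s/2)\ge\sqrt{s/2}$. Using symmetry for $x<0$, we get
\[
\varphi_s\le as-\frac r4\sqrt{s/2}\qquad\text{on }[-1,1].
\]
Fix $s$ so small that the right-hand side is negative. By continuity, there is $c\in(0,1)$ such that
\begin{equation}\label{K}
\varphi_s<-c\qquad\text{on }K=\{\zeta:\ \dist(\zeta,[-1,1])\le c\}.
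\end{equation}

Suppose that no $\varepsilon$ and $t_0$ work for this $c$. Then there are members $f_n,g_n$ and numbers $t_n\to\infty$ such that $n(F_n,G_n;t_n)=o(t_n)$, while the subharmonic functions
\[
u_n(\zeta)=t_n^{-1}\log|H_n(t_n\zeta)|
\]
satisfy $\max_Ku_n>-c$. By (\ref{growth}) and (C), we may assume that $u_n\to u$ in $L^1_{\rm loc}$, where $u$ is subharmonic and
\begin{equation}\label{u}
u(\zeta)\le(a-r)|\im\zeta|,\qquad \max_Ku\ge-c .
\end{equation}

Let $\mu_n=t_n^{-1}\sum_zm_{F_n}(z)\delta_{z/t_n}$. By (\ref{mult}) and by (B) for $A$, the sum of $\mu_n$ and its reflection in the real axis tends to $(2a/\pi)\lambda$. This limit is carried by the real axis, so $\mu_n\to(a/\pi)\lambda$.

We have $m_{H_n}\ge m_{F_n}-|m_{F_n}-m_{G_n}|$. Thus, in the open unit disc, $(2\pi)^{-1}\Delta u_n$ is at least $\mu_n$ minus a measure of mass $o(1)$. In the limit,
\[
\Delta u\ge2a\lambda=\Delta(a|\im\zeta|)\qquad\text{for }|\zeta|<1 .
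\]
So $u-a|\im\zeta|$ is subharmonic in the unit disc. It is also subharmonic in both open half-planes, hence in all of $\Omega$.

Consequently, $u-\varphi$ is subharmonic in $\Omega$. By (\ref{u}),
\[
u-\varphi\le r\,(k-|\im\zeta|)\le r .
\]
Thus $u-\varphi$ is bounded above and has non-positive upper limit at every finite boundary point of $\Omega$. The extended maximum principle \cite[Theorem 3.6.9]{Ran} gives $u\le\varphi$ in $\Omega$. Averaging over discs of radius $s$, we get $u\le\varphi_s$ on $\C$. This contradicts (\ref{K}) and (\ref{u}). \hfill$\square$

\medskip
Put $q=1+c/4$ and $\rho=c/(4+4a)$. Let $t\ge\max(t_0,2/c)$, and suppose that $n(F,G;t)\le\varepsilon t$. Consider a point $z$ with
\[
|z|\le qt,\qquad |\im z|\le\rho t,\qquad m_F(z)\ne m_G(z).
\]
By (\ref{mult}), $z$ is a non-real zero of $A$. We may assume that $m_G(z)<m_F(z)$. Then $c_G(z)=c_H(z)$. Since $\dist(z,[-t,t])\le ct/2$, estimate (\ref{small}) holds on the unit circle about $z$. Cauchy's inequalities and (\ref{growth}) give
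\[
|c_G(z)|\le e^{-ct},\qquad |c_{G^*}(z)|\le Ce^{a(\rho t+1)}\le Ce^{a}e^{ct/4}.
\]
As $A=GG^*$, it follows, for $t$ larger than a constant independent of $f$ and $g$, that
\begin{equation}\label{deg}
|c_A(z)|\le e^{-ct/2}\le e^{-c|z|/4}.
\end{equation}

Since $|m_F-m_G|\le m_A$, the number $n(F,G;qt)$ is at most the total multiplicity of those zeros of $A$ in $|z|\le qt$ which either have $|\im z|>\rho t$, or are non-real and satisfy (\ref{deg}). This quantity does not depend on $f$ and $g$. It is $o(t)$ by (B) and (\ref{nd}). Hence there is $t_1$ such that, for all members $f,g$ and all $t\ge t_1$,
\begin{equation}\label{prop}
n(F,G;t)\le\varepsilon t\quad\Longrightarrow\quad n(F,G;qt)\le\varepsilon qt .
\end{equation}

Suppose that $n(F,G;t_1)=0$. Iterating (\ref{prop}), we get $\liminf n(F,G;t)/t\le\varepsilon<4r/\pi$. By (\ref{dens}), $f=g$. So each member is determined by the values of $m_F$ in the disc $|z|\le t_1$. Since $0\le m_F\le m_A$, there are finitely many possibilities. This proves (i).

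\subsection{Proof of Theorem 3(ii)}

By an \emph{exponential sum} we mean a finite sum $\sum_j b_je^{is_jz}$ with distinct real $s_j$.

\begin{stm}{Lemma 5}
Let $E\not\equiv0$ be an exponential sum that is real on $\R$. Its zeros lie in a strip $|\im z|\le Y$. For every $\delta>0$ there is $\varepsilon>0$ such that the zeros with
\begin{equation}\label{bad}
|c_E(z)|<\varepsilon\qquad\text{or}\qquad 0<|\im z|<\varepsilon
\end{equation}
have total multiplicity at most $\delta t$ in $|z|\le t$, for all large $t$.
\end{stm}

\textit{Proof.} Write $s_j=n_j\omega$, where $n_j\in\Z^l$ and the coordinates of $\omega\in\R^l$ are rationally independent. For $\xi\in\T^l=\R^l/2\pi\Z^l$, put
\[
E_\xi(z)=\sum_jb_je^{in_j\xi}e^{is_jz},\qquad\text{so that}\qquad E(x+z)=E_{x\omega}(z),\quad x\in\R .
\]
For large $|\im z|$, one term dominates the others, uniformly in $\xi$. So the zeros of all $E_\xi$ lie in one strip $|\im z|\le Y$.

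Let $Q=\{0\le\re z\le1,\ |\im z|\le Y\}$. Let $\gamma(\xi)\in(0,\infty]$ be the least of the numbers $|c_{E_\xi}(z)|$, for zeros $z\in Q$ of $E_\xi$, and of the numbers $|z-z'|/2$, for distinct zeros $z,z'\in Q$.

Fix $\xi_0$ and an open disc $B\supset Q$ such that $E_{\xi_0}\ne0$ on $\partial B$. For $\xi$ in a small connected neighbourhood of $\xi_0$, the function $E_\xi$ has a constant number $n$ of zeros in $B$, counted with multiplicity. By compactness of $\T^l$, every $E_\xi$ therefore has at most $n_*$ zeros in $Q$, for some $n_*\geq1$.

In this neighbourhood, the power sums of the zeros in $B$,
\[
p_\nu(\xi)=\frac1{2\pi i}\int_{\partial B}z^\nu\,\frac{E_\xi'(z)}{E_\xi(z)}\,dz,
\]
are real analytic in $\xi$. The number of distinct zeros in $B$ is the rank of the Hankel matrix $(p_{\mu+\nu})_{0\le\mu,\nu<n}$. Hence it attains its maximum on an open subset of full measure. On that subset, zeros cannot split, so they move continuously with locally constant multiplicities. Their coefficients $c_{E_\xi}$ are then continuous as well.

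Thus $\gamma$ is locally bounded away from zero on an open set of full measure in $\T^l$. We can therefore choose $\varepsilon>0$ and an open set $U\subset\T^l$, of normalized measure greater than $1-\delta/(3n_*)$, such that $\gamma\ge\varepsilon$ on $U$.

The zeros of $E$ are symmetric about $\R$. So, if a zero $z$ satisfies (\ref{bad}), then $x\omega\notin U$ for all $x\in[\re z-1,\re z]$. Integrating in $x$, we see that such zeros in $|z|\le t$ have total multiplicity at most
\[
n_*\,\lambda\{x\in[-t-1,t]:\ x\omega\notin U\}.
\]
By the Kronecker--Weyl equidistribution theorem, this is at most $\delta t$ for large $t$. \hfill$\square$

\medskip
Let $F(z)=(2\pi)^d\,\widehat{w+w_0}(z\theta)$. For almost every $\theta$, we have $F=E_1J$, where $E_1\not\equiv0$ is an exponential sum and $J$ is as follows.

For polytopes, $J(z)=z^{-d}$. Indeed, a polytope can be cut into simplices. For a simplex $\Sigma$ with vertices $v_0,\dots,v_d$ such that the numbers $\theta v_j$ are distinct,
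\[
\int_\Sigma e^{iz\theta x}dx=\frac{d!\operatorname{vol}\Sigma}{(iz)^d}\sum_{j=0}^d\frac{e^{iz\theta v_j}}{\prod_{l\ne j}\theta(v_j-v_l)} .
\]

For balls of radius $\varrho$, $J(z)=z^{-d/2}J_{d/2}(\varrho|\theta|z)$, where $J_{d/2}$ is the Bessel function. This is an even entire function with only real zeros. As $\re z\to+\infty$ in a horizontal strip, it equals
\[
\mathrm{const}\cdot z^{-(d+1)/2}\big(\cos(\varrho|\theta|z-\tfrac{\pi(d+1)}4)+O(1/z)\big).
\]

In both cases $J=J^*$, and $J$ has no non-real zeros or poles. Moreover, for fixed $\varepsilon$ and $Y$, we have $|J(z)|\ge|z|^{-d-1}$ for all large $z$ with $\varepsilon\le|\im z|\le Y$.

Put $E=E_1E_1^*$ and $A=FF^*=EJ^2$. At non-real points, $m_A=m_E$ and $c_A=c_EJ^2$. By Lemma 5, apart from zeros of upper density at most $\delta$, all large non-real zeros of $A$ satisfy
\[
|c_A(z)|\ge\varepsilon|z|^{-2d-2}.
\]
Since $\delta$ is arbitrary, $A=(2\pi)^{2d}I_\theta$ satisfies (\ref{nd}). This completes the proof of Theorem 3.

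\subsection{Proof of Theorem 4}

Put $\mu=\sum_yv(y)\delta_y$, $f=w+w_0=\mu*\chi$ and $g=w'+w_0$. We have
\[
\hat\chi(p)=\prod_{j=1}^d\frac{\sin bp_j}{\pi p_j}.
\]
Since $|\hat g|=|\hat f|$ on $\R^d$, the entire function $\hat g$ vanishes on the real hyperplanes $p_j=\pi n/b$, $n\in\Z\setminus\{0\}$, and hence on their complexifications. So $\hat g/\hat\chi$ is entire. It is of exponential type, as one sees by dividing in one variable at a time and using the maximum principle near the zeros of the sine. On $\R^d$, its modulus is $(2\pi)^d|\hat\mu|$, which is bounded. By the Paley--Wiener--Schwartz theorem,
\[
g=\nu*\chi,\qquad |\hat\nu|=|\hat\mu|\ \text{ on }\R^d,
\]
for a compactly supported distribution $\nu$.

For $n\in\Z^d$, put $\nu_n=e^{2\pi inx}\nu$ and $g_n=\nu_n*\chi$. Since $\hat\mu$ is $2\pi\Z^d$-periodic, $|\hat g_n|=|\hat f|$ on $\R^d$. In particular, $g_n\in L^2(\R^d)$. The distribution $\nu_n-\mu=e^{2\pi inx}(\nu-\mu)$ has the same support as $\nu-\mu$. By (A) and the convexity of $D$,
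\[
\ch\supp(g_n-f)=\ch\supp(g-f)\subset D .
\]
Therefore each $g_n-w_0=w+(g_n-f)$ is a solution of Problem 1.

By Theorem 3, there are finitely many solutions, and so finitely many distinct $\nu_n$. Hence there is an integer $M\ge1$ such that
\[
(e^{2\pi iMx_j}-1)\,\nu=0,\qquad j=1,\dots,d .
\]
It follows that $\nu$ is supported in $M^{-1}\Z^d$, and that $(x_j-y_j)\nu=0$ near each point $y$ of this lattice, for all $j$. So $\nu$ is a finite linear combination of the masses $\delta_y$, $y\in M^{-1}\Z^d$. As the number of solutions is finite, one $M$ serves for all of them.

Now $V=\hat\mu$ and $W=\hat\nu$ are Laurent polynomials in the variables $e^{ip_j/M}$, and $VV^*=WW^*$. By unique factorization, we can write $V=\sigma\Psi$ and $W=\sigma'\Psi$ with $\sigma,\sigma'$ coprime. Then $\sigma\sigma^*=\sigma'\sigma'^*$. So $\sigma'$ divides $\sigma^*$, and $\sigma$ divides $\sigma'^*$. Hence $\sigma'/\sigma^*$ is a unit, that is, a constant times a monomial. It has modulus one on $\R^d$, so
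\[
\sigma'(p)=e^{i\alpha+ipy_0}\sigma^*(p),\qquad \alpha\in\R,\quad y_0\in M^{-1}\Z^d .
\]
Let $L$ be the operator (\ref{L}) with $\sum_ya_ye^{-ipy}=\sigma(p)$, and define $\psi$ by $\hat\psi=(2\pi)^d\Psi\hat\chi$. Then (\ref{th4}) holds, and the proof is complete.

\end{document}
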